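# Wavelet-Kernel Regression for Uniformly Mixing Processes Without a Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the wavelet-kernel regression estimator, with its denominator bounded away from zero, for identically distributed observations whose uniform mixing coefficients tend to zero arbitrarily slowly. The design density and the regression function are Hölder smooth, the density is bounded below, and the response has a bounded conditional second moment. The bandwidth satisfies $nh\to\infty$ and $h\le n^{-\gamma}$ for some $\gamma>0$. We prove that the integrated risk has the same order as for independent data, and that so do the bias and variance outside a set of Hausdorff dimension zero. If the errors are independent and centred given the whole design, there are no exceptional points. Otherwise the exceptional set can be dense and uncountable.

**Key words:** Wavelets · uniform mixing · nonparametric regression · variance inequality · Hausdorff dimension

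## 1. INTRODUCTION

Wavelet projections are a standard tool for estimating a curve. For regression with a random design, the wavelet-kernel ratio estimator was introduced by Antoniadis, Grégoire and McKeague [1]. With independent data and bandwidth $h$, its variance is of order $1/(nh)$. The question here is how much dependence this order tolerates.

Afshari [2, Theorem 3.6] gave the bias $O(h^m)+O(1/(nh))$ for smoothness $m$ and the variance $O(1/(nh))$. That theorem assumes conditionally independent errors and $\sum_s\phi^{1/2}(s)<\infty$, where $\phi$ is the uniform mixing coefficient.

Weaker conditions are available. The variance bound of Ibragimov [3], extended to nonstationary sequences by Utev [4], holds when $\sum_k\phi^{1/2}(2^k)<\infty$, or under the corresponding condition on maximal correlations. Bradley [5] used the latter for kernel density estimators. This is the weakest published rate condition we know for the pointwise variance. For the integrated variance, Viennet [6] needs summable coefficients of absolute regularity. Peligrad [7] studied uniform consistency under uniform mixing. Adaptive regression rates under weaker types of mixing are given by Delattre and Gaïffas [8] for polynomial decay, and by Bertin, Fermín and Padrino [9] for exponential decay.

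In this paper no rate of decay is assumed. The model is

$$Y_i=r(X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\tag{1.1}$$

where the pairs $Z_i=(X_i,Y_i)$ are identically distributed and $\phi(s)\to0$. They need not be stationary, and the errors may depend on each other and on the other design points. Under the smoothness, moment and bandwidth conditions of Section 2, we prove the following.

1. The bias and variance bounds of [2] hold outside a set of Hausdorff dimension zero, and the integrated risk has the independent order (Theorem 3.5, the main theorem).
2. If the errors are independent and centred given the design, the bounds hold at every point (Theorem 3.6).
3. With a conditional moment of order above two, a continuous positive error variance and no local clustering of the design, the variance also has the independent constant outside the exceptional set (Theorem 3.7).

A final example shows that neither the exceptional set nor the bandwidth restriction can simply be deleted from the variance bound.

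The main tool is a variance inequality for mixing vectors whose variance is spread over many directions (Theorem 3.3). It shows that uniform mixing cannot inflate the variance at many separated points at once.

## 2. PRELIMINARIES

Let $\Phi$ and $\Psi$ be a continuous, compactly supported scaling function and wavelet of an orthonormal multiresolution analysis $(V_j)$; see [10]. For $h=2^{-j}$ put

$$K(x,y)=\sum_{k\in\mathbb Z}\Phi(x-k)\Phi(y-k),\qquad K_h(x,y)=h^{-1}K(x/h,y/h).$$

Thus $K_h$ is the kernel of the orthogonal projection $P_j$ onto $V_j$. The function $K$ is bounded and vanishes for $|x-y|>R$, for some $R$. We fix $\beta>0$ and assume that $K$ reproduces polynomials of degree less than $\beta$. The function

$$V(t)=\int K(t,y)^2\,dy=\sum_k\Phi(t-k)^2$$

is bounded and has period 1 and mean 1. Since $\int K(t,y)\,dy=1$, it is at least $1/(2R)$.

Let $J$ be a nondegenerate compact interval inside a bounded open interval $J'$. We assume throughout:

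**(A)** The $Z_i$ are distributed as $Z=(X,Y)$, with $E|Y|<\infty$. On $J'$, the variable $X$ has a density $f\ge f_0>0$, and $E(Y^2\mid X=y)\le M$. The functions $f$ and $r$ belong to the Hölder space $C^\beta(J')$.

Here $C^\beta$ means that the derivatives up to order $m=\lceil\beta\rceil-1$ are bounded and the last one is Hölder of order $\beta-m$.

Fix $0<a<f_0$ and define

$$\hat f(x)=\frac1n\sum_{i=1}^nK_h(x,X_i),\qquad \hat g(x)=\frac1n\sum_{i=1}^nY_iK_h(x,X_i),\qquad \hat r=\frac{\hat g}{\max(\hat f,a)}.$$

This is the estimator of [1, 2] whenever $\hat f\ge a$. Some safeguard is needed before one can speak of moments, because $\hat f(x)$ can vanish with positive probability even for independent data.

By Taylor's formula and polynomial reproduction, uniformly on $J$,

$$E\hat f-f=O(h^\beta),\qquad E\hat g-rf=O(h^\beta).\tag{2.1}$$

A bandwidth sequence $h=2^{-j_n}$ is **admissible** if $nh\to\infty$ and, for some $\gamma>0$, $h\le n^{-\gamma}$ for all large $n$. This includes the optimal choice $h\asymp n^{-1/(2\beta+1)}$.

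We write $|\cdot|$ for the Euclidean norm and $\|\eta\|_p=(E|\eta|^p)^{1/p}$. The constant $C$ may change from line to line.

## 3. MAIN RESULT

**Definition 3.1:** Let $(\eta_i)$ be a sequence of random vectors and $\mathcal F_m=\sigma(\eta_i:i\le m)$. Its uniform mixing coefficient at lag $s$ is

$$\sup_m\ \sup\big\{|P(B\mid A)-P(B)|:\ A\in\mathcal F_m,\ P(A)>0,\ B\in\sigma(\eta_i:i\ge m+s)\big\}.$$

We fix an arbitrary nonincreasing sequence $\phi(s)\to0$, and call $(\eta_i)$ *$\phi$-mixing* if its coefficient at each lag $s$ is at most $\phi(s)$. We put

$$\tau=\min\{s\ge1:\phi(s)\le1/8\}.$$

Four standard facts will be used.

- **(F1)** Functions of successive disjoint blocks of a $\phi$-mixing sequence form a $\phi$-mixing sequence. If neighbouring blocks are at distance at least $s$, its lag-one coefficient is at most $\phi(s)$.
- **(F2)** The conditional law of $(\eta_i)_{i\ge m+s}$ given $\mathcal F_m$ is almost surely within the lag-$s$ coefficient of its unconditional law, in total variation. So $\mathcal F_m$-measurable parameters of a future event may be treated as constants.
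- **(F3)** Square integrable functions of the past and of the future at lag $s$ have correlation at most $2\phi^{1/2}(s)$ in absolute value [11].
- **(F4)** Let $H_c\in\mathcal F_c$ for $b<c\le B$. Suppose that $P(\bigcup_{c\ge t+s}H_c\mid\mathcal F_t)\le q$ for every $t\ge b$. Then, given $\mathcal F_b$, at least $ks$ of these events occur with probability at most $q^k$.

To see (F4), let $t$ be the time of the $ks$-th occurrence, with $t=b$ when $k=0$. The $(k+1)s$-th occurrence cannot come before $t+s$. Condition on $\mathcal F_t$ and use induction.

We first collect rough bounds, which lose a small power. Part (a) is Ibragimov's doubling argument [3], and part (b) is a form of Peligrad's inequality [12].

**Theorem 3.1:** Let $\nu>0$, and let $\eta_1,\dots,\eta_B$ be real, centred and $\phi$-mixing. The following hold with $C$ depending only on $\nu$ and $\phi$.

(a) $\|\sum_b\eta_b\|_2\le CB^{1/2+\nu}\max_b\|\eta_b\|_2$.

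(b) If $|\eta_b|\le L$ and every sum of consecutive terms has $L^2$ norm at most $\Lambda$, then $\|\sum_b\eta_b\|_4\le C(\Lambda+L)$.

(c) If $(Z_i)$ is $\phi$-mixing and $P(G(Z)\ne0)\le p$, where $p>0$, then for every interval $I$ of at most $n$ indices,
$$\Big\|\sum_{i\in I}\big(G(Z_i)-EG(Z)\big)\Big\|_2\le C\sqrt n\,(1+np)^\nu\|G(Z)\|_2 .$$

**Proof:** (a) Normalize so that $\max_b\|\eta_b\|_2=1$. Let $a_k$ be the largest norm of a sum of at most $2^k$ consecutive terms. Choose $s$ with $1+2\phi^{1/2}(s)\le4^\nu$. Split a run of at most $2^{k+1}$ terms into its first $2^k$ terms, the next $s$ terms, and the rest. Applying (F3) to the outer parts gives $a_{k+1}\le2^{1/2+\nu}a_k+s$, and (a) follows.

(b) Write $S_i$ for the partial sums and put $t=4\Lambda+\tau L$. Chebyshev's inequality and (F2) give
$$P(|S_B-S_i|>t\mid\mathcal F_i)\le\tfrac1{16}+\tfrac18<\tfrac14.$$
For $y\ge t$, let $H=\{\max_i|S_i|>y\}$. Conditioning at the first exceedance of $y$ gives
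$$P(|S_B|>y+L+t)\le\tfrac14P(H),\qquad P(|S_B|>y-t)\ge\tfrac34P(H).$$
Hence $P(|S_B|>k(2t+L))\le3^{-k}$ for every $k$, which proves (b).

(c) Cut $I$ into pieces of length $m=\max(1,\lfloor1/(8p)\rfloor)$, the last possibly shorter. Within a piece, let $\pi_i$ count the indices $c>i$ with $G(Z_c)\neq0$. If $m=1$, then $\pi_i=0$. Otherwise (F4) applies with $s=\tau$ and $q=1/4$. In both cases $E((1+\pi_i)^2\mid\mathcal F_i)\le C$.

The nonzero terms of a piece have distinct values of $\pi_i$. So, by the Cauchy–Schwarz inequality,
$$\Big(\sum G(Z_i)\Big)^2\le2\sum(1+\pi_i)^2G(Z_i)^2.$$
Each piece therefore has variance at most $C\min(m,n)\|G(Z)\|_2^2$. The number $B$ of pieces satisfies $B\le1+16np$ and $B\min(m,n)\le2n$. Now apply (a). ∎

The next theorem removes the loss for vectors that are small in every fixed direction. Splitting a sum by colouring a dependency graph is a known device, see Janson [13]. Our graph is random and records which of the observed vectors are aligned.

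**Theorem 3.2:** Let $0<q\le1/4$ and $\lambda>0$. Let $\eta_1,\dots,\eta_B$ be random vectors in $\mathbb R^d$ with lag-one coefficient at most $q/2$, and suppose that $E\langle u,\eta_b\rangle^2\le\lambda|u|^2$ for all $u$ and $b$. Put
$$Q=\Big(\sum_bE|\eta_b|^2\Big)^{1/2},\qquad D=B^2\sqrt{2\lambda/q}.$$
Then
$$\Big|\,\Big\|\sum_b\eta_b\Big\|_2-Q\,\Big|\le3\sqrt q\,Q+3D.$$

**Proof:** Put $\theta=\sqrt{2B\lambda/q}$, so that $D=B^{3/2}\theta$. Link $b<c$ if $|\langle\eta_b,\eta_c\rangle|>\theta|\eta_b|$. Let $\deg b$ be the number of later indices linked to $b$. For a fixed vector $u$,
$$P(|\langle u,\eta_c\rangle|>\theta|u|)\le\lambda/\theta^2=q/(2B).$$
By (F2), given $\mathcal F_t$ with $t\ge b$, some $c>t$ is linked to $b$ with probability at most $q$. So (F4) gives

$$P(\deg b\ge k\mid\mathcal F_b)\le q^k.\tag{3.1}$$

Colour the indices in the order $B,B-1,\dots,1$. Give $b$ the least colour $\chi(b)\in\{0,1,\dots\}$ not used by a later index linked to it. Then $\chi(b)\le\deg b$, and indices of the same colour are not linked. Put
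$$S^{(k)}=\sum_{\chi(b)=k}\eta_b,\qquad\Gamma_k=\Big(\sum_{\chi(b)=k}|\eta_b|^2\Big)^{1/2}.$$
Expanding the square, we get

$$\big||S^{(k)}|^2-\Gamma_k^2\big|\le2B\theta\sum_{\chi(b)=k}|\eta_b|\le2D\,\Gamma_k.\tag{3.2}$$

The first inequality in (3.2) implies
$$|S^{(k)}|^2\le\sum_b\mathbf 1\{\deg b\ge k\}\,(|\eta_b|+B\theta)^2.$$
By (3.1) and Minkowski's inequality, $\|S^{(k)}\|_2\le q^{k/2}(Q+D)$. Therefore
$$\|S^{(0)}\|_2\le Q+D,\qquad\sum_{k\ge1}\|S^{(k)}\|_2\le2\sqrt q\,Q+D.$$

For the lower bound, (3.2) gives $|S^{(0)}|\ge\Gamma_0-2D$. An index of degree zero has colour zero, so (3.1) gives $E\Gamma_0^2\ge(1-q)Q^2$. Thus $\|S^{(0)}\|_2\ge(1-\sqrt q)Q-2D$. The triangle inequality completes the proof. ∎

We now apply Theorem 3.2 with $B$ equal to a power of the sample size, so that only a bounded number of scales occur.

Given vectors $\xi_1,\dots,\xi_N$, set $\xi_i=0$ for $i>N$, and write $S_I=\sum_{i\in I}\xi_i$ and $S_N=\sum_{i\le N}\xi_i$. The *$m$-blocks* are $\{1,\dots,m\},\{m+1,\dots,2m\},\dots$. Put
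$$Q_m^2=\sum_{I\text{ an }m\text{-block}}E|S_I|^2.$$

**Theorem 3.3:** Let $0<\kappa\le1$ and $\delta>0$. There is $\ell_0=\ell_0(\phi,\kappa,\delta)$ such that the following holds for every $\ell\ge\ell_0$, every $N\ge N_0(\phi,\kappa,\delta,\ell)$ and every $d$. If $\xi_1,\dots,\xi_N$ are centred $\phi$-mixing vectors in $\mathbb R^d$ with
$$E|\xi_i|^2\le1,\qquad E\langle u,\xi_i\rangle^2\le N^{-\kappa}|u|^2\quad(u\in\mathbb R^d),$$
then
$$E|S_N|^2\le25\tau N,\qquad\big|E|S_N|^2-Q_\ell^2\big|\le\delta N.$$

**Proof:** All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform over the sequences considered.

*Step 1: blocks of fixed length.* Cut an $\ell$-block $I$ into pieces of length $\tau$, the last possibly shorter. The second moments of the sums over these pieces add up to at most $\tau\ell$. Apply Theorem 3.2 separately to the odd and the even pieces, with $q=1/4$ and $\lambda=\tau^2N^{-\kappa}$. This gives
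$$\|S_I\|_2\le\tfrac52\sqrt{2\tau\ell}+o(1).$$
At most $N/\ell+1$ blocks contribute to $Q_\ell$. So, for fixed $\ell$ and large $N$,

$$Q_\ell\le4\sqrt{\tau N}.\tag{3.3}$$

*Step 2: one change of scale.* Let $q\le1/4$ be a positive number, to be fixed in Step 3. Choose $s$ with $\phi(s)\le q/2$, and put
$$\ell_0=25s^2/q,\qquad B=\lceil N^{\kappa/10}\rceil.$$
Let $\ell_0\le\ell\le m\le N$. An $mB$-block $I$ consists of $B$ successive $m$-blocks. In the $b$-th of these, let $\eta_b$ be the sum of the first $m-s$ terms and $\zeta_b$ the sum of the last $s$ terms.

Since $m\ge2s$, both $(\eta_b)$ and $(\zeta_b)$ have lag-one coefficient at most $q/2$. By Theorem 3.1(a) with $\nu=\kappa/4$, both satisfy the hypothesis of Theorem 3.2 with $\lambda=CmN^{-\kappa/2}$. The corresponding $D$ satisfies
$$D\le C\sqrt{m/q}\;N^{-\kappa/20}=o(\sqrt m).$$

Put $Q(I)^2=\sum_bE|\eta_b+\zeta_b|^2$. Since $\|\zeta_b\|_2\le s$, the number $(\sum_bE|\eta_b|^2)^{1/2}$ is within $s\sqrt B$ of $Q(I)$. Two applications of Theorem 3.2 give
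$$\big|\|S_I\|_2-Q(I)\big|\le3\sqrt q\,Q(I)+5s\sqrt B+6D.$$
At most $N/(mB)+1\le2N/m$ such blocks meet $\{1,\dots,N\}$. Taking the Euclidean norm over them, we obtain for large $N$

$$\begin{aligned}|Q_{mB}-Q_m|&\le3\sqrt q\,Q_m+5s\sqrt{N/m+B}+6D\sqrt{2N/m}\\&\le3\sqrt q\,Q_m+\big(\sqrt q+o(1)\big)\sqrt N\\&\le3\sqrt q\,\big(Q_m+\sqrt N\big).\end{aligned}\tag{3.4}$$

*Step 3: iteration.* Apply (3.4) with $m=\ell,\ell B,\ell B^2,\dots$. After at most $k_0=\lceil10/\kappa\rceil$ steps we reach $m\ge N$, where $Q_m=\|S_N\|_2$. With (3.3), this gives
$$\big|\|S_N\|_2-Q_\ell\big|\le\big((1+3\sqrt q)^{k_0}-1\big)(4\sqrt\tau+1)\sqrt N.$$
Fix $q$ so small that the coefficient of $\sqrt N$ is at most $\min(1,\delta/(9\sqrt\tau))$. Then $\|S_N\|_2\le5\sqrt{\tau N}$ and $\|S_N\|_2+Q_\ell\le9\sqrt{\tau N}$. Both assertions follow. ∎

Next we pass from vectors to individual points. A *local family* is a collection of functions $G_{j,x}(z)$, defined for $x\in J$ and all large $j$ and measurable in $(x,z)$, such that
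$$G_{j,x}(Z)=0\ \text{ if }|X-x|>R2^{-j},\qquad EG_{j,x}(Z)^2\le1.$$
Put
$$v_{n,j}(x)=\frac1n\operatorname{Var}\sum_{i\le n}G_{j,x}(Z_i),\qquad v^{\ell}_{n,j}(x)=\frac1n\sum_{I\text{ an }\ell\text{-block}}\operatorname{Var}\sum_{i\in I,\ i\le n}G_{j,x}(Z_i).$$

**Theorem 3.4:** Let $(Z_i)$ be $\phi$-mixing and let $(G_{j,x})$ be a local family.

(a) There is a set of Hausdorff dimension zero such that, for $x\in J$ outside it and every admissible sequence,
$$\limsup_nv_{n,j_n}(x)\le50\tau,\qquad\lim_{\ell\to\infty}\limsup_n\big|v_{n,j_n}(x)-v^\ell_{n,j_n}(x)\big|=0.$$

(b) For every admissible sequence, $\int_J(v_{n,j_n}(x)-50\tau)_+\,dx\to0$, uniformly over $\phi$-mixing processes and local families.

**Proof:** Fix $\alpha,\gamma\in(0,1]$ and $\delta>0$. Put $\kappa=\alpha\gamma/4$ and fix $\ell\ge\ell_0(\phi,\kappa,\delta/2)$. Let $\mathcal B_j$ be the set of $x\in J$ for which some $n\in[2^j,2^{j/\gamma}]$ satisfies one of

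$$v_{n,j}(x)>50\tau,\qquad v_{n,j}(x)-v^\ell_{n,j}(x)>\delta,\qquad v^\ell_{n,j}(x)-v_{n,j}(x)>\delta.\tag{3.5}$$

We claim that, for $j$ beyond a threshold depending only on $\phi,\alpha,\gamma,\delta,\ell$,

$$\mathcal B_j\text{ is covered by at most }2^{\alpha j}\text{ intervals of length }4R2^{-j}.\tag{3.6}$$

If not, $\mathcal B_j$ contains more than $2^{\alpha j}$ points at mutual distances exceeding $2R2^{-j}$. Attach to each point a sample size $n$ and an inequality in (3.5) that it satisfies. Classify the points by this inequality and by the power of two $N$ with $N/2<n\le N$. There are at most $3(j/\gamma+1)$ classes, and $2^j\le N\le2^{2j/\gamma}$. So, for large $j$, one class contains points $x_1,\dots,x_d$, with sample sizes $n_1,\dots,n_d$, where
$$d\ge2^{\alpha j/2}\ge N^\kappa.$$
Define
$$\xi_i=d^{-1/2}\Big(\big(G_{j,x_k}(Z_i)-EG_{j,x_k}(Z)\big)\mathbf 1\{i\le n_k\}\Big)_{k=1}^d.$$
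Then $E|\xi_i|^2\le1$. The functions $G_{j,x_k}$ have disjoint supports, so
$$E\langle u,\xi_i\rangle^2\le d^{-1}\sum_ku_k^2\,EG_{j,x_k}(Z)^2\le N^{-\kappa}|u|^2.$$
Moreover,
$$E|S_N|^2=\frac1d\sum_kn_kv_{n_k,j}(x_k),\qquad Q_\ell^2=\frac1d\sum_kn_kv^\ell_{n_k,j}(x_k).$$
Since $n_k>N/2$, the common inequality in (3.5) gives either $E|S_N|^2>25\tau N$ or $|E|S_N|^2-Q_\ell^2|>\delta N/2$. This contradicts Theorem 3.3 and proves (3.6).

(a) We have $\sum_j2^{\alpha j}2^{-tj}<\infty$ for every $t>\alpha$. So, by (3.6), $\limsup_j\mathcal B_j$ has Hausdorff dimension at most $\alpha$. The same is true of the countable union of these sets over rational $\gamma,\delta$ and integers $\ell\ge\ell_0(\phi,\kappa,\delta/2)$. Every point at which (a) fails for some admissible sequence belongs to this union. Since $\alpha$ is arbitrary, such points form a set of dimension zero.

(b) Take $\alpha=1/2$ and $\delta=1$. Outside $\mathcal B_j$ the integrand vanishes. By (3.6), $\mathcal B_j$ has measure at most $4R2^{-j/2}$. Theorem 3.1(a) gives $v_{n,j}\le Cn^{\gamma/4}\le C2^{j/4}$ everywhere. The integral is therefore at most $C2^{-j/4}$. ∎

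We can now prove the main theorem. Below, $C_0$ depends only on the wavelet, $a$, the intervals and the constants in (A). In particular, it does not depend on $\phi$.

**Theorem 3.5:** Assume (A), and let $(Z_i)$ be $\phi$-mixing. There is a set $\mathcal E\subset J$ of Hausdorff dimension zero such that the following hold for every admissible bandwidth sequence.

(a) For every $x\in J\setminus\mathcal E$,
$$E\hat r(x)-r(x)=O(h^\beta)+O\Big(\frac1{nh}\Big),\qquad\limsup_n\,nh\operatorname{Var}\hat r(x)\le C_0\tau.$$

(b) For all large $n$,
$$\int_J\operatorname{Var}\hat r(x)\,dx\le\frac{C_0\tau}{nh},\qquad\int_JE\big(\hat r(x)-r(x)\big)^2dx\le C_0\Big(h^{2\beta}+\frac\tau{nh}\Big).$$
The threshold for $n$ depends on the process only through $\phi$ and the constants in (A).

**Proof:** Fix $x$ and put
$$U=\hat g-r(x)\hat f,\qquad\bar U=EU,\qquad\tilde U=U-\bar U,$$
$$\bar f=E\hat f,\qquad\tilde F=\hat f-\bar f,\qquad w=1/\max(\hat f,a).$$
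By (2.1), $\bar U=O(h^\beta)$, and $\bar f\ge a+c$ for large $n$, where $c=(f_0-a)/2$. Both hold uniformly on $J$. Hence

$$0<w\le\frac1a,\qquad|w-1/\bar f|\le\frac{|\tilde F|}{a^2},\qquad(a-\hat f)_+\le c^{1-k}|\tilde F|^k\quad(k\ge1).\tag{3.7}$$

Since $w\hat f=1-(a-\hat f)_+/a$, we have the identity

$$\hat r(x)-r(x)=\frac{\bar U}{\bar f}+w\tilde U+\Theta,\qquad\Theta=\bar U\Big(w-\frac1{\bar f}\Big)-\frac{r(x)}a(a-\hat f)_+.\tag{3.8}$$

By (3.7), $|w\tilde U+\Theta|\le C(|\tilde U|+|\tilde F|)$. Also $E(w\tilde U)=E((w-1/\bar f)\tilde U)$. Put $\Sigma(x)=E\tilde U^2+E\tilde F^2$. Using (3.7) with $k=2$ for the bias, we get

$$\operatorname{Var}\hat r\le C\Sigma,\qquad E(\hat r-r)^2\le C(h^{2\beta}+\Sigma),\qquad|E\hat r-r|\le C(h^\beta+\Sigma).\tag{3.9}$$

These constants do not involve $\phi$. By (A), the functions

$$\sqrt h\,K_h(x,X)\qquad\text{and}\qquad\sqrt h\,K_h(x,X)\,(Y-r(x))\tag{3.10}$$

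become local families after division by a common constant. The quantity $nh\,\Sigma(x)$ is a constant multiple of the sum of their two values $v_{n,j}(x)$. Let $\mathcal E$ be the union of their exceptional sets. Theorem 3.4 and (3.9) give (a) and (b). ∎

**Remarks:** With $h\asymp n^{-1/(2\beta+1)}$, the integrated risk is $O(n^{-2\beta/(2\beta+1)})$ for every sequence $\phi(s)\to0$. This rate is optimal already for independent data [14].

The linear dependence on $\tau$ is also optimal. Repeating each term of an independent sequence $\tau$ times makes the coefficient vanish at lag $\tau$ and divides the effective sample size by $\tau$.

We turn to conditionally independent errors, as in [2]. Here only the design has to be mixing.

**Theorem 3.6:** Assume (A), and let $(X_i)$ be $\phi$-mixing. Suppose that, given the whole sequence $(X_i)$, the errors are independent with mean zero. Then, for every admissible sequence and uniformly in $x\in J$,
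$$E\hat r(x)-r(x)=O(h^\beta)+O\Big(\frac1{nh}\Big),\qquad nh\operatorname{Var}\hat r(x)\le C_0+o(1).$$

**Proof:** Put $T=nh$. We first record a bound that will also serve in the next theorem. Let $W$ be a function of $Z$ with $E(W^2\mid X)\le\omega^2$ on the window $|X-x|\le Rh$. If $(Z_i)$ is $\phi$-mixing, Theorem 3.1(c) with $p=Ch$ gives

$$\Big\|\frac1n\sum_{i\le n}K_h(x,X_i)W(Z_i)-E\big[K_h(x,X)W(Z)\big]\Big\|_2\le C\omega\,T^{\nu-1/2}.\tag{3.11}$$

If $|W|\le\omega$ on the window, Theorem 3.1(b) gives the same bound in $L^4$. When $W$ depends only on $X$, both bounds need only that $(X_i)$ be $\phi$-mixing.

Put $\beta'=\min(\beta,1)$. Since $T\le h^{-1/\gamma}$, we can take $\nu<1/8$ so small that $h^{\beta'}T^{2\nu}\to0$. Taking $W=1$ gives $\|\tilde F\|_4\le CT^{\nu-1/2}$. So (3.7), with $k=2$ and $k=4$, yields

$$\|\Theta\|_2\le Ch^\beta T^{\nu-1/2}+CT^{2\nu-1}=o(T^{-1/2}),\qquad E|\Theta|\le Ch^\beta+CT^{4\nu-2}.\tag{3.12}$$

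Write $\tilde U=U_1+U_2$. Here $U_1=n^{-1}\sum K_h(x,X_i)\varepsilon_i$, and $U_2$ is the centred average in (3.11) for $W=r(X)-r(x)$. Conditioning on the design gives
$$E(wU_1)=0,\qquad EU_1^2=n^{-1}E\big[K_h(x,X_1)^2\varepsilon_1^2\big]\le C/T,$$
with a constant that does not involve $\phi$. By (3.11) with $\omega=Ch^{\beta'}$,
$$\|U_2\|_2\le Ch^{\beta'}T^{\nu-1/2}=o(T^{-1/2}),\qquad|E(wU_2)|\le a^{-2}\|\tilde F\|_2\|U_2\|_2=o(1/T).$$
Substituting these bounds and (3.12) in (3.8) completes the proof. ∎

We return to general errors and identify the constant. Let $\sigma^2(y)=\operatorname{Var}(Y\mid X=y)$. Clustering of the design near $x$ is excluded by the condition

$$\sup_iP\big(|X_i-x|\le t,\ |X_{i+s}-x|\le t\big)=o(t)\quad\text{as }t\to0,\text{ for each fixed }s\ge1.\tag{3.13}$$

For example, it holds if for each $s$ the pairs $(X_i,X_{i+s})$ have densities bounded uniformly in $i$.

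For normality we use Utev's theorem [15]. It concerns a triangular array of centred square integrable variables whose rows are all $\phi$-mixing for one sequence $\phi(s)\to0$. If the row sums have variance one and Lindeberg's condition holds, then the row sums converge in law to $N(0,1)$.

**Theorem 3.7:** In addition to the assumptions of Theorem 3.5, suppose that on $J'$ the function $\sigma^2$ is continuous and positive, and that $E(|Y|^p\mid X=y)$ is bounded for some $p>2$. If $x\in J\setminus\mathcal E$ satisfies (3.13), then for every admissible sequence
$$\operatorname{Var}\hat r(x)=\frac{\sigma^2(x)V(x/h)}{nh\,f(x)}\,(1+o(1)),\qquad\frac{\hat r(x)-E\hat r(x)}{\sqrt{\operatorname{Var}\hat r(x)}}\xrightarrow{d}N(0,1).$$
If (3.13) holds for almost every $x\in J$, then
$$nh\int_J\operatorname{Var}\hat r(x)\,dx\to\int_J\frac{\sigma^2(x)}{f(x)}\,dx.$$

**Proof:** Put $T=nh$ and $L=T^{1/8}$. Split $W=Y-r(x)$ into $W\mathbf 1\{|W|\le L\}$ and $W\mathbf 1\{|W|>L\}$. Apply the $L^4$ form of (3.11) to the first part, with $\omega=L$. Apply its $L^2$ form to the second, with $\omega=CL^{1-p/2}$. With (3.7), this gives
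$$\|(w-1/\bar f)\tilde U\|_2\le CL\,T^{2\nu-1}+CL^{1-p/2}T^{\nu-1/2}=o(T^{-1/2})$$
for small $\nu$. The proof of (3.12) did not use conditional independence. So (3.8) yields

$$\big\|\hat r(x)-E\hat r(x)-\tilde U/\bar f\big\|_2=o(T^{-1/2}).\tag{3.14}$$

Let $G$ be the second function in (3.10). Then
$$EG\to0,\qquad EG^2=\sigma^2(x)f(x)V(x/h)+o(1),\qquad E|G|^p\le Ch^{1-p/2}.$$
For fixed $s$, Hölder's inequality and (3.13) give
$$\sup_iE|G(Z_i)G(Z_{i+s})|\le Ch^{2/p-1}\,o(h)^{1-2/p}=o(1).$$
Apply Theorem 3.4(a) to $G$; the normalizing constant plays no role. For each fixed $\ell$, the last two displays give $v^\ell_{n,j}(x)=EG^2+o(1)$. Hence
$$T\,E\tilde U^2=v_{n,j}(x)=\sigma^2(x)f(x)V(x/h)+o(1).$$
Since $V\ge1/(2R)$ and $\bar f\to f(x)$, (3.14) gives the variance formula.

The Lyapunov ratio of the variables $G(Z_i)-EG$ is $O(T^{1-p/2})$, which tends to zero. Utev's theorem and (3.14) give normality.

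Finally, (3.9) and Theorem 3.4(b) show that the functions $T\operatorname{Var}\hat r(x)$ are uniformly integrable on $J$. Their difference from $\sigma^2(x)V(x/h)/f(x)$ tends to zero almost everywhere, and therefore in $L^1(J)$. Since $V$ is periodic with mean 1, the last assertion follows. ∎

We close with an example showing why Theorem 3.5 has restrictions. Its use of majorities over longer and longer stretches of the past resembles a construction of Bramson and Kalikow [16].

**Example:** Let $J\subset(0,1)$ and $0<a<1$. Let a bandwidth sequence with $h\to0$ and $nh\to\infty$ be given. Each of the following occurs for some strictly stationary, uniformly mixing process with independent uniform design on $(0,1)$, $|Y_i|=1$ and $r=0$.

(a) $\limsup_n nh\operatorname{Var}\hat r(x)=\infty$ on a dense $G_\delta$ subset of $J$.

(b) If $h\ge(\log n)^{-1/2}$, then $nh\operatorname{Var}\hat r(x)\to\infty$ at every $x\in J$.

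*Construction.* Let $X_i$, $i\in\mathbb Z$, be independent and uniform, and put $A_i=\operatorname{sgn}(X_i-1/2)$, with $\operatorname{sgn}0=0$. Take functions $b_k$ on $(0,1)$ such that

$$\sum_{k\ge1}2^{-k/2}\|b_k\|_\infty\le\tfrac12,\qquad\sum_{k\ge1}\|b_k\|_{L^2}^2<\infty.\tag{3.15}$$

Given the design, let the $Y_i\in\{-1,1\}$ be independent with means
$$\mu_i=\sum_k2^{-k/2}\,b_k(X_i)\operatorname{sgn}(A_{i-1}+\dots+A_{i-2^k}).$$
The process is strictly stationary. Each sign is symmetric and independent of $X_i$, so $r=0$.

*Mixing.* Compare the conditional laws of $((X_i)_{i\ge1},(Y_i)_{i\ge s})$ given two pasts up to time 0. The future design has the same law in both cases, and
$$|\mu_i-\mu_i'|\le2\sum_{2^k\ge i}2^{-k/2}|b_k(X_i)|.$$
Two laws on $\{-1,1\}$ with means $\mu,\mu'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(\mu-\mu')^2$. The divergence between the two conditional laws is therefore at most
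$$C\sum_{i\ge s}\Big(\sum_{2^k\ge i}2^{-k/2}\|b_k\|_{L^2}\Big)^2\le C\sum_{2^k,2^l\ge s}2^{-|k-l|/2}\|b_k\|_{L^2}\|b_l\|_{L^2}\le C\sum_{2^k\ge s}\|b_k\|_{L^2}^2.$$
This tends to zero as $s\to\infty$, uniformly in the two pasts. Pinsker's inequality and averaging over one past show that the process is uniformly mixing.

*Variance.* Put $H=A_1+\dots+A_n$, so that $EH=0$ and $EH^2=n$. The $k$-th term of $K_h(x,X_i)\mu_i$ is correlated with $A_l$ only if $i-2^k\le l<i$. By symmetry,
$$E[\hat g(x)H]=\sum_kc_{k,n}P_jb_k(x),\qquad c_{k,n}=\frac{E|A_1+\dots+A_{2^k}|}{2^{k/2}}\cdot\frac1n\sum_{i=1}^n\min\Big(1,\frac{i-1}{2^k}\Big).$$
Here $0\le c_{k,n}\le1$, and Khintchine's inequality gives $c_{k,n}\ge1/4$ when $2^k\le n/2$.

For large $n$ we have $\bar f=1$ on $J$. So (3.7) gives
$$|\hat r-\hat g|\le a^{-2}|\tilde F|\cdot\frac1n\sum_i|K_h(x,X_i)|.$$
The design is independent, so the two random factors have $L^4$ norms $O((nh)^{-1/2})$ and $O(1)$. By the Cauchy–Schwarz inequality,

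$$\big(nh\operatorname{Var}\hat r(x)\big)^{1/2}\ge\sqrt h\,\Big|\sum_kc_{k,n}P_jb_k(x)\Big|-C.\tag{3.16}$$

*Proof of (a).* Let $I_1,I_2,\dots$ list the open subintervals of $J$ with rational endpoints, each infinitely often. Put $\delta_t=2^{-t}/(4\|\Psi\|_\infty)$. Choose successively sample sizes $n_t$, with levels $j(t)=j_{n_t}$, and $L^2$-normalized wavelets $e_t$ of level $j(t)-1$ supported in $I_t$, so that
$$j(t)>j(t-1)+3^{t-1},\qquad2^{j(t)+3^t}\le\frac{n_t}2,\qquad2^{-j(t)/2}\sum_{u<t}3^u\delta_u\|e_u\|_\infty\le1,$$
where $j(0)=0$. This is possible because $h\to0$ and $nh\to\infty$.

Put $b_k=\delta_te_t$ for $j(t)<k\le j(t)+3^t$, and $b_k=0$ for all other $k$. Then (3.15) holds. Also $P_{j(t)}e_u=e_u$ for $u\le t$, and $P_{j(t)}e_u=0$ for $u>t$.

Consider the nonempty open set $O_t=\{|e_t|>\|e_t\|_\infty/2\}\subset I_t$. On it, the right side of (3.16) at $n=n_t$ is at least $c'(3/2)^t-C$, with $c'>0$. By Baire's theorem, $\bigcap_m\bigcup_{t\ge m}O_t$ is a dense $G_\delta$ subset of $J$. This proves (a).

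*Proof of (b).* Take the constant functions $b_k=k^{-2/3}/5$. They satisfy (3.15), and $P_jb_k=b_k$ on $J$ for large $j$. The right side of (3.16) is at least $c'\sqrt h\,(\log n)^{1/3}-C$, which tends to infinity. ∎
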